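# Recovery Thresholds for Compressed CSI Acquisition: An Elementary Proof for Real Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing can shorten downlink training in frequency-division duplexing (FDD) massive multiple-input–multiple-output (MIMO) systems. Shen, Zhang, Alsusa, and Letaief quantified the saving through a theorem on weighted block-sparse recovery from real, independent Gaussian measurements, in which the sufficient sample size is determined by a Gaussian width. The theorem is short to state, but its proof depends on Gordon's min–max comparison inequality and on Gaussian concentration of measure. In this paper, we prove it without either result. The key is a translation of the Gaussian variables that, by the triangle inequality, preserves the minimizer of an interpolated problem. This yields one first-order differential inequality, from which both the threshold and the probability bound follow. Exact recovery without noise and robust recovery under bounded noise are obtained with the original probability bounds. The proof is self-contained and requires no smoothing, second derivatives, or covariance comparison.**

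***Index Terms*—Massive MIMO, compressed sensing, weighted $\ell_1$ minimization, Gaussian width, escape through a mesh, phase transition.**

## I. Introduction

In FDD massive MIMO, the cost of acquiring channel side information (CSI) by least squares grows with the number of base station antennas. Fewer pilots suffice when the channel is sparse in the angular domain, and a reliable estimate of its support reduces the cost further. Shen *et al.* [1] exploited both facts through weighted $\ell_1$ minimization. They analyzed a real block-sparse model with independent Gaussian measurements, and used simulations to relate it to the complex channel model.

Their main result, [1, Theorem 5], guarantees recovery with an explicit probability once the number of real measurements exceeds, roughly, the squared Gaussian width of a tangent cone. It is an instance of [2, Corollary 3.3]. Nearly all of its difficulty lies in one estimate, a lower bound with sharp constants on the gain of a Gaussian matrix over a set of unit vectors. This estimate is known as Gordon's escape through a mesh [3].

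In this paper, we prove that estimate directly and deduce the theorem from it. We use only the triangle inequality, the effect of a translation on the Gaussian density, and differentiation under the expectation.

### A. Related Works

The shortest proof known to us is the one used in [2] and outlined in [4, Proposition 3.3]. The minimum gain is written as a min–max of a Gaussian process with two indices. Gordon's comparison inequality [5] bounds its mean, and Gaussian concentration converts this into a tail bound. Both inputs need proofs of their own, which can be found in [6, Ch. 8].

Proofs of the comparison inequality interpolate between two processes, following Slepian [7], and must deal with the nonsmoothness of the min–max. As recounted in [8], this has been done with distributions, with convolution, and with explicit smooth approximations. The recent proof of Bosch [9, Theorem 4.3(a)] places a soft maximum inside a soft minimum and integrates by parts.

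Other methods lead to different statements. Conic integral geometry [10] locates the noiseless phase transition, with a different probability bound. The small-ball method [4, Sec. 5] covers many more ensembles, but loses constant factors.

Several ideas used below are borrowed. The auxiliary problem is Gordon's [3], [5], and the interpolation is Slepian's [7]. Tracking a conditional expectation along the path comes from the martingale proof of Gaussian concentration [11]. The monotonicity of the event that a given index is optimal, along a suitable direction, has been used to study the density of a Gaussian maximum [12], [13]. The passage from minimum gain to recovery follows [2], and the evaluation of the width follows [1], [2], [14].

### B. Contributions

1) We exhibit a translation that preserves the minimizer of the interpolated problem. It takes the place of the min–max comparison inequality and its smoothing. The same translation gives the tail bound, so no concentration theorem is needed. To our knowledge, this proof of Gordon's estimate is new. The estimate itself is not.

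2) We deduce both parts of [1, Theorem 5] at full strength, in the same real Gaussian model. We also give short proofs of its two companions, [1, Corollary 6] and [1, Proposition 8].

### C. Organization and Notations

Section II describes the model. Section III presents the bound on the minimum gain, and Section IV gives the recovery guarantees. Section V compares the argument with earlier proofs, and Section VI concludes. Complete proofs are in the appendices.

*Notations:* $\|\cdot\|$: Euclidean norm, $\|\cdot\|_F$: Frobenius norm, $\langle\cdot,\cdot\rangle$: the corresponding inner products, $(\cdot)'$: transpose, $\mathbb{1}\{\cdot\}$: indicator, $\mathbb{S}^{n-1}$: unit sphere of $\mathbb{R}^n$. A random vector or matrix is *standard* if its entries are independent $\mathcal{N}(0,1)$ variables. The mean length of a standard vector in $\mathbb{R}^m$ is denoted by $\lambda_m$.

## II. System Model

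The angular channel of an $M$-antenna array is represented by a fixed nonzero vector $\mathbf{x}^*\in\mathbb{R}^{2M}$ that stacks its real and imaginary parts. For $\mathbf{x}\in\mathbb{R}^{2M}$, we call $\mathbf{x}_{[i]}=(x_i,x_{i+M})$ the $i$th block. The support $T=\{i:\mathbf{x}^*_{[i]}\neq\mathbf{0}\}$ has size $s$. The receiver holds an estimate $\widehat T$ of size $\hat s$, of which $\alpha\hat s=\operatorname{card}(T\cap\widehat T)$ indices are correct. It observes

$$\mathbf{y}=\overline{\mathbf{A}}\mathbf{x}^*+\mathbf{e},\qquad \|\mathbf{e}\|\le\epsilon, \tag{1}$$

where $\overline{\mathbf{A}}\in\mathbb{R}^{2N\times 2M}$ has independent $\mathcal{N}(0,1/(2N))$ entries. The error $\mathbf{e}$ may depend on $\overline{\mathbf{A}}$. The channel is estimated by solving

$$(\mathcal{P})\qquad \min_{\mathbf{x}\in\mathbb{R}^{2M}}\ \|\mathbf{x}\|_{2,1,\mathbf{w}}\triangleq\sum_{i\notin\widehat T}\|\mathbf{x}_{[i]}\|\quad\text{subject to}\quad\|\overline{\mathbf{A}}\mathbf{x}-\mathbf{y}\|\le\epsilon. \tag{2}$$

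This is problem $(\mathcal{P}3)$ of [1], to which the theorem there applies. The real form of a complex training matrix has dependent entries, and is covered neither by that theorem nor by this paper.

## III. Minimum Gain of a Gaussian Matrix

The size of a set of directions is measured as follows.

*Definition 1:* The *Gaussian width* of a nonempty set $\Psi\subseteq\mathbb{S}^{n-1}$ is $\omega(\Psi)=\mathbb{E}\sup_{\mathbf{x}\in\Psi}\langle\mathbf{g},\mathbf{x}\rangle\ge0$, where $\mathbf{g}\in\mathbb{R}^n$ is standard.

The next lemma contains all the probability needed for the main theorem.

*Lemma 2:* Let $\Psi\subseteq\mathbb{S}^{n-1}$ be nonempty, let $\mathbf{G}\in\mathbb{R}^{m\times n}$ be standard, and put $\sigma=\inf_{\mathbf{x}\in\Psi}\|\mathbf{G}\mathbf{x}\|$. For every $\mu\ge0$,

$$\mathbb{E}\,e^{-\mu\sigma}\le\exp\Big(-\mu[\lambda_m-\omega(\Psi)]+\frac{\mu^2}{2}\Big). \tag{3}$$

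Consequently,

$$\Pr\{\sigma\le\lambda_m-\omega(\Psi)-t\}\le e^{-t^2/2}\quad\text{for all } t\ge0, \tag{4}$$

and

$$\lambda_m^2\ge m-1. \tag{5}$$

*Proof:* See Appendix A. ■

The idea of the proof is as follows. With independent standard vectors $\mathbf{q}$ and $\mathbf{g}$, we deform the cost $\|\mathbf{q}\|-\langle\mathbf{g},\mathbf{x}\rangle$, whose minimum has mean $\lambda_m-\omega(\Psi)$, into the cost $\|\mathbf{G}\mathbf{x}\|$. Along the path, the velocity of the cost of each $\mathbf{x}$ is a centered Gaussian coordinate of $(\mathbf{G},\mathbf{q},\mathbf{g})$. Increasing this coordinate lowers the cost of $\mathbf{x}$ at least as much as that of any competitor. The event that $\mathbf{x}$ is the minimizer therefore favors positive velocities, and the expected minimum increases along the path. Carrying an exponential weight through this argument gives (3).

## IV. Phase Transition Analysis

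We now apply Lemma 2 to the directions in which the objective of $(\mathcal{P})$ does not increase.

*Definition 3:* The *tangent cone* at $\mathbf{x}^*$ is

$$\mathcal{T}=\{\tau(\mathbf{x}-\mathbf{x}^*):\ \tau\ge0,\ \|\mathbf{x}\|_{2,1,\mathbf{w}}\le\|\mathbf{x}^*\|_{2,1,\mathbf{w}}\}.$$

We write $\Phi=\mathcal{T}\cap\mathbb{S}^{2M-1}$, which is nonempty because $-\mathbf{x}^*\in\mathcal{T}$.

*Theorem 4:* The following statements hold in the model of Section II.

1) Let $\mathbf{e}=\mathbf{0}$ and $\epsilon=0$. If $2N\ge\omega(\Phi)^2+1$, then $\mathbf{x}^*$ is the unique solution of $(\mathcal{P})$ with probability at least

$$1-\exp\Big(-\tfrac12[\lambda_{2N}-\omega(\Phi)]^2\Big). \tag{6}$$

2) Let $0<\nu<1$. If $2N\ge[\omega(\Phi)^2+1]/(1-\nu)^2$, then with probability at least

$$1-\exp\Big(-\tfrac12\big[\lambda_{2N}-\omega(\Phi)-\sqrt{2N}\,\nu\big]^2\Big), \tag{7}$$

every solution $\hat{\mathbf{x}}$ of $(\mathcal{P})$ satisfies $\|\hat{\mathbf{x}}-\mathbf{x}^*\|\le2\epsilon/\nu$, simultaneously for all $\mathbf{e}$ with $\|\mathbf{e}\|\le\epsilon$.

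*Proof:* See Appendix B. ■

This contains [1, Theorem 5], where the range $0<\nu<1$ is implicit. Part 2 is stated there with $3/2$ in place of $1$ in the numerator. The slightly weaker hypothesis here comes only from tidier arithmetic. A prescribed success probability is reached as follows.

*Corollary 5:* Let $0<\eta<1$ and $\beta_\eta=\sqrt{-2\ln(1-\eta)}$. The conclusions of Theorem 4 hold with probability at least $\eta$ if

$$2N\ge\frac{[\omega(\Phi)+\beta_\eta]^2+1}{(1-\nu)^2}, \tag{8}$$

where $\nu=0$ for part 1.

*Proof:* See Appendix B. ■

To turn these conditions into a training length, the width has to be bounded in terms of the system parameters. This is done by [1, Proposition 8], which we reprove for completeness.

*Proposition 6:* Let $k=s-\alpha\hat s$ and $l=M-\hat s-k$. Then $\omega(\Phi)^2\le\inf_{t\ge0}J(t)$, where

$$J(t)=2\hat s+k(2+t^2)+l\int_t^\infty(r-t)^2\,r e^{-r^2/2}\,dr. \tag{9}$$

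If $k,l\ge1$, the unique minimizer of $J$ is the positive solution of

$$\int_t^\infty\Big(\frac rt-1\Big)r e^{-r^2/2}\,dr=\frac kl. \tag{10}$$

*Proof:* See Appendix C. ■

## V. Comparison with Existing Proofs

The table lists what each argument requires once its inputs are proved as well.

| Task | Established proof [2], [4], with inputs from [6] or [9] | This paper |
|---|---|---|
| Representing the gain | Min–max over two index sets, both discretized | Minimum over one discretized set |
| Nonsmoothness | Smooth approximation, removed by a limit | None needed, as ties have probability zero |
| Sign of the derivative | Integration by parts, signs of mixed second derivatives, covariance comparison | One translation and the triangle inequality |
| Tail bound | Separate concentration theorem | The same translation |
| Lower bound on $\lambda_m$ | Separate estimate | Lemma 2 for a single point |

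The interpolation path is common to both arguments. The saving comes from differentiating the true minimum, and doing so only once. The translation formula for the Gaussian density does the work of integration by parts, but it is applied along a single direction and needs no regularity of the integrand.

## VI. Conclusions

We have given a self-contained proof of the exact and robust recovery guarantees of [1] for real, independent Gaussian measurements. A translation that preserves the minimizer replaces both the min–max comparison inequality and the concentration theorem. Since Lemma 2 holds for any set of unit vectors, the proof applies equally to other recovery objectives.

It would be of interest to treat complex training matrices in the same manner. The present argument does not do so, because Step 2 of Appendix A uses the identity $|1-\rho|=1-\rho$ for a real inner product $\rho$ of unit vectors.

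## Appendix A: Proof of Lemma 2

Suppose first that $\Psi$ is finite. Let $\mathbf{q}\in\mathbb{R}^m$ and $\mathbf{g}\in\mathbb{R}^n$ be standard and independent of each other and of $\mathbf{G}$. Regard $\mathbf{W}=(\mathbf{G},\mathbf{q},\mathbf{g})$ as a single standard vector. For $\theta\in[0,\pi/2]$, put $a=\sin\theta$ and $b=\cos\theta$, and define

$$\mathbf{z}_{\mathbf{x}}=a\mathbf{G}\mathbf{x}+b\mathbf{q},\qquad f_{\mathbf{x}}=\|\mathbf{z}_{\mathbf{x}}\|-b\langle\mathbf{g},\mathbf{x}\rangle,\qquad f=\min_{\mathbf{x}\in\Psi}f_{\mathbf{x}},$$

$$V(\mathbf{G})=\mathbb{E}_{\mathbf{q},\mathbf{g}}f,\qquad L(\theta)=\mathbb{E}\,e^{-\mu V(\mathbf{G})}.$$

We have $V=\lambda_m-\omega(\Psi)$ at $\theta=0$, and $V=\sigma$ at $\theta=\pi/2$. Since $\int_0^{\pi/2}\sin\theta\cos\theta\,d\theta=1/2$, inequality (3) follows by integrating $(\ln L)'$ once we show that

$$L'(\theta)\le\mu^2ab\,L(\theta),\qquad 0<\theta<\pi/2. \tag{11}$$

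*Step 1: Differentiation.* Fix $\theta\in(0,\pi/2)$. Since $b>0$, for every $\mathbf{G}$ and almost every $(\mathbf{q},\mathbf{g})$ the vectors $\mathbf{z}_{\mathbf{x}}$ are nonzero and the numbers $f_{\mathbf{x}}$ are distinct. The derivative of $f$ is then that of the minimizing $f_{\mathbf{x}}$. With $\mathbf{u}_{\mathbf{x}}=\mathbf{z}_{\mathbf{x}}/\|\mathbf{z}_{\mathbf{x}}\|$,

$$\partial_\theta f_{\mathbf{x}}=\langle\mathbf{u}_{\mathbf{x}},\,b\mathbf{G}\mathbf{x}-a\mathbf{q}\rangle+a\langle\mathbf{g},\mathbf{x}\rangle=\langle\mathbf{W},\mathbf{v}_{\mathbf{x}}\rangle,$$

where

$$\mathbf{v}_{\mathbf{x}}\triangleq(b\,\mathbf{u}_{\mathbf{x}}\mathbf{x}',\ -a\mathbf{u}_{\mathbf{x}},\ a\mathbf{x}).$$

The function $f$ is Lipschitz in $\theta$ with the integrable constant $\|\mathbf{G}\|_F+\|\mathbf{q}\|+\|\mathbf{g}\|$, and $V\ge-\omega(\Psi)$. By dominated convergence, $L$ is continuous on $[0,\pi/2]$ and

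$$L'(\theta)=-\mu\sum_{\mathbf{x}\in\Psi}\mathbb{E}\big[\psi_{\mathbf{x}}(\mathbf{W})\langle\mathbf{W},\mathbf{v}_{\mathbf{x}}\rangle\big],\qquad \psi_{\mathbf{x}}(\mathbf{W})\triangleq e^{-\mu V(\mathbf{G})}\,\mathbb{1}\{f_{\mathbf{x}}=f\}. \tag{12}$$

The functions $\psi_{\mathbf{x}}$ are bounded, and $\sum_{\mathbf{x}}\mathbb{E}\psi_{\mathbf{x}}=L(\theta)$.

*Step 2: A translation that preserves the minimizer.* Fix $\mathbf{x}\in\Psi$, and replace $\mathbf{W}$ by $\mathbf{W}+r\mathbf{v}_{\mathbf{x}}$ with $r>0$. For any $\bar{\mathbf{x}}\in\Psi$, with $\rho=\langle\mathbf{x},\bar{\mathbf{x}}\rangle\le1$, the effect is

$$\mathbf{z}_{\bar{\mathbf{x}}}\ \mapsto\ \mathbf{z}_{\bar{\mathbf{x}}}-rab(1-\rho)\mathbf{u}_{\mathbf{x}},\qquad b\langle\mathbf{g},\bar{\mathbf{x}}\rangle\ \mapsto\ b\langle\mathbf{g},\bar{\mathbf{x}}\rangle+rab\rho. \tag{13}$$

By the triangle inequality, $f_{\bar{\mathbf{x}}}$ decreases by at most $rab(1-\rho)+rab\rho=rab$. For $\bar{\mathbf{x}}=\mathbf{x}$ we have $\rho=1$, so $\mathbf{z}_{\mathbf{x}}$ is unchanged and $f_{\mathbf{x}}$ decreases by exactly $rab$. Hence, if $\mathbf{x}$ was a minimizer, it remains one.

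Moreover, $\mathbf{G}$ moves by $rb$ in Frobenius norm. The function $V$ is $a$-Lipschitz in $\mathbf{G}$, because every $f_{\bar{\mathbf{x}}}$ is. Thus $V$ increases by at most $rab$, and

$$\psi_{\mathbf{x}}(\mathbf{W}+r\mathbf{v}_{\mathbf{x}})\ge e^{-\mu abr}\,\psi_{\mathbf{x}}(\mathbf{W}). \tag{14}$$

*Step 3: Averaging.* Let $K$ be the kernel of the linear map $\mathbf{W}\mapsto\mathbf{z}_{\mathbf{x}}$. By (13), $\mathbf{v}_{\mathbf{x}}\in K$. Also, $\mathbf{v}_{\mathbf{x}}$ is a function of $\mathbf{z}_{\mathbf{x}}$, and hence of the component of $\mathbf{W}$ in $K^\perp$. Conditionally on that component, $\mathbf{v}_{\mathbf{x}}$ is a fixed vector of $K$, and the component of $\mathbf{W}$ in $K$ is standard. Translating the Gaussian density on $K$ and using (14), we obtain

$$\mathbb{E}\Big[\psi_{\mathbf{x}}(\mathbf{W})\,e^{r\langle\mathbf{W},\mathbf{v}_{\mathbf{x}}\rangle-r^2\|\mathbf{v}_{\mathbf{x}}\|^2/2}\Big]=\mathbb{E}\,\psi_{\mathbf{x}}(\mathbf{W}+r\mathbf{v}_{\mathbf{x}})\ge e^{-\mu abr}\,\mathbb{E}\,\psi_{\mathbf{x}}(\mathbf{W}).$$

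The two outer expressions agree at $r=0$. Both can be differentiated there, since $\psi_{\mathbf{x}}$ is bounded and $\|\mathbf{v}_{\mathbf{x}}\|^2=1+a^2$. Therefore

$$\mathbb{E}\big[\psi_{\mathbf{x}}(\mathbf{W})\langle\mathbf{W},\mathbf{v}_{\mathbf{x}}\rangle\big]\ge-\mu ab\,\mathbb{E}\,\psi_{\mathbf{x}}(\mathbf{W}).$$

Substituting this into (12) gives (11), which proves (3) for finite sets.

For general $\Psi$, take increasing finite subsets whose union is dense in $\Psi$. Their widths are at most $\omega(\Psi)$, and their minimum gains decrease to $\sigma$. So (3) follows by monotone convergence.

Markov's inequality and (3) with $\mu=t$ give (4). Finally, when $\Psi$ is a single point, (3) reads $\mathbb{E}\,e^{-\mu(\|\mathbf{q}\|-\lambda_m)}\le e^{\mu^2/2}$. Comparing the terms of order $\mu^2$ as $\mu\downarrow0$ gives $m-\lambda_m^2=\operatorname{Var}\|\mathbf{q}\|\le1$, which is (5).

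## Appendix B: Proof of Theorem 4 and Corollary 5

Write $m=2N$ and $\omega=\omega(\Phi)$, and set $\nu=0$ for part 1. Let $\beta=0$ for the theorem and $\beta=\beta_\eta$ for the corollary. In every case, the hypothesis is $\sqrt{(\omega+\beta)^2+1}\le(1-\nu)\sqrt m$.

We claim that $t\triangleq\lambda_m-\omega-\nu\sqrt m$ is at least $\beta$. Otherwise, (5) and the triangle inequality in $\mathbb{R}^2$ would give the contradiction

$$\sqrt m\le\sqrt{\lambda_m^2+1}<\sqrt{(\omega+\beta+\nu\sqrt m)^2+1}\le\sqrt{(\omega+\beta)^2+1}+\nu\sqrt m\le\sqrt m.$$

In particular $t\ge0$, so (4) applies to $\mathbf{G}=\sqrt m\,\overline{\mathbf{A}}$ and $\Psi=\Phi$. With probability at least $1-e^{-t^2/2}$,

$$\|\overline{\mathbf{A}}\mathbf{d}\|>\nu\|\mathbf{d}\|\quad\text{for all nonzero }\mathbf{d}\in\mathcal{T}. \tag{15}$$

The bound $1-e^{-t^2/2}$ is (6) or (7), respectively. It is at least $\eta$ when $t\ge\beta_\eta$.

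Assume (15), and let $\|\mathbf{e}\|\le\epsilon$, so that $\mathbf{x}^*$ is feasible. Let $\hat{\mathbf{x}}\ne\mathbf{x}^*$ be any feasible point whose objective does not exceed that of $\mathbf{x}^*$. Then $\hat{\mathbf{x}}-\mathbf{x}^*\in\mathcal{T}$, and

$$\nu\|\hat{\mathbf{x}}-\mathbf{x}^*\|<\|\overline{\mathbf{A}}(\hat{\mathbf{x}}-\mathbf{x}^*)\|\le\|\overline{\mathbf{A}}\hat{\mathbf{x}}-\mathbf{y}\|+\|\mathbf{e}\|\le2\epsilon.$$

For $\nu=\epsilon=0$ this is impossible, so $\mathbf{x}^*$ is the unique solution. For $\nu>0$ it gives the required error bound.

## Appendix C: Proof of Proposition 6

Fix $t\ge0$ and let $\mathbf{g}\in\mathbb{R}^{2M}$ be standard. Define $\mathbf{p}$ block by block:

- On the $\hat s$ blocks in $\widehat T$, let $\mathbf{p}_{[i]}=\mathbf{0}$.
- On the $k$ blocks in $T\setminus\widehat T$, let $\mathbf{p}_{[i]}=t\,\mathbf{x}^*_{[i]}/\|\mathbf{x}^*_{[i]}\|$.
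- On the remaining $l$ blocks, let $\mathbf{p}_{[i]}$ be the projection of $\mathbf{g}_{[i]}$ onto the disc of radius $t$ about the origin.

By the Cauchy–Schwarz inequality, $\langle\mathbf{p},\mathbf{x}\rangle\le t\|\mathbf{x}\|_{2,1,\mathbf{w}}$ for all $\mathbf{x}$, and equality holds at $\mathbf{x}^*$. Hence every $\mathbf{d}\in\Phi$ satisfies $\langle\mathbf{p},\mathbf{d}\rangle\le0$, and so $\langle\mathbf{g},\mathbf{d}\rangle\le\|\mathbf{g}-\mathbf{p}\|$. Jensen's inequality gives $\omega(\Phi)^2\le\mathbb{E}\|\mathbf{g}-\mathbf{p}\|^2$.

Since $\|\mathbf{g}_{[i]}\|$ has density $re^{-r^2/2}$, the three kinds of block contribute $2$, $2+t^2$, and the integral in (9), respectively. Thus $\mathbb{E}\|\mathbf{g}-\mathbf{p}\|^2=J(t)$.

If $k,l\ge1$, then

$$J'(t)=2kt-2l\int_t^\infty(r-t)\,re^{-r^2/2}\,dr$$

is continuous, strictly increasing, negative at $0$, and unbounded above. Its unique zero minimizes $J$ and is characterized by (10).

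## References

[1] J.-C. Shen, J. Zhang, E. Alsusa, and K. B. Letaief, "Compressed CSI acquisition in FDD massive MIMO: How much training is needed?" *IEEE Trans. Wireless Commun.*, vol. 15, no. 6, Jun. 2016, doi: 10.1109/TWC.2016.2535310.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, no. 6, pp. 805–849, 2012.

[3] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317. Springer, 1988, pp. 84–106.

[4] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," arXiv:1405.1102, 2014.

[5] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, pp. 265–289, 1985.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

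[7] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[8] O. Guédon and F. Souli, "An extension of a theorem of Chevet," arXiv:2607.09311, 2026.

[9] D. Bosch, "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278, 2026.

[10] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, no. 3, pp. 224–294, 2014.

[11] B. S. Cirel'son, I. A. Ibragimov, and V. N. Sudakov, "Norms of Gaussian sample functions," in *Proc. Third Japan–USSR Symp. Probability Theory*, Lecture Notes in Math., vol. 550. Springer, 1976, pp. 20–41.

[12] D. Ylvisaker, "A note on the absence of tangencies in Gaussian sample paths," *Ann. Math. Statist.*, vol. 39, pp. 261–262, 1968.

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, vol. 162, pp. 47–70, 2015.

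[14] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679, 2009.
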